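# The Price of Unmatched Uncertainty in High Order Safety: Sharp Limits for Robust and Adaptive Control of Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much adaptation can contribute to safety at high relative degree when the uncertainty is unmatched. The plant is a chain of $r$ integrators with coupling gains in $[1,1+\delta]$, a bounded input, and a two-sided output constraint. Performance is the largest output speed compatible with safety. For constant gains, an adaptive controller keeps this speed bounded away from zero in $r$. On any safe set that does not depend on the parameters, it is exponentially small in $r$, for every $\delta>0$. If the gains drift at any fixed positive rate, the optimal speed is $\exp(-\Theta(r^{3/4}))$. As $r\to\infty$ and then $\delta\to0$, the two optimal exponents are asymptotic to
$$
\frac{\pi^2}{16\log(1/\delta)}\,r
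\qquad\text{and}\qquad
\sqrt{\frac{\pi^3}{12\log(1/\delta)}}\;r^{3/4}.
$$
The impossibility results hold for all deterministic causal controllers, even those that are told the current parameters. The matching controllers use only exact state measurements and start from a designed initial state. We also show that every parameter-independent control Lyapunov function for this plant has condition number $\exp(\Omega(r^2))$.

## I. Introduction

Control barrier functions (CBFs) [2] and their high order versions (HOCBFs) [3], [4] enforce constraints by making a set of states forward invariant. Adaptive CBFs [5], [6] extend this method to plants with unknown parameters. Cohen and Belta [1] combined the two ideas with integral concurrent learning [7]. Their controller protects one fixed set for every admissible parameter, and uses data to reduce its conservatism. Their exponentially stabilizing adaptive control Lyapunov function (ES-aCLF) is likewise independent of the parameters. The barrier construction assumes that no parameter appears before the input when the constraint is differentiated. Removing this matching-type assumption is the first open direction listed in [1].

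Several designs now address unmatched uncertainty, using parameter-dependent barriers [8], input-to-state safe backstepping [9], or time-varying gains [10]. Like classical robust backstepping [11], they give sufficient conditions. They do not say how much of the safe operating range must be given up, or how much of it learning can recover. The closest lower bounds that we know concern other obstructions: additive disturbances that leave no invariant set [12], experiments that safety forbids [13], and sample complexity that is exponential in the controllability index [14].

In this paper we answer both questions for the basic plant of relative degree $r$, an integrator chain with uncertain couplings, under input and two-sided output constraints. With small matched uncertainty, a parameter-independent safe set can contain speeds of order one for every $r$. With arbitrarily small unmatched uncertainty, we show that it contains only exponentially small speeds, whatever barrier function and estimator are used. An adaptive controller that is not tied to such a set removes this loss when the parameters are constant. When they drift, however slowly, no controller removes it, and the best possible improvement changes the exponent from order $r$ to order $r^{3/4}$. We identify both leading constants in the limit of small uncertainty.

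The main tool is a strengthening, for controlled systems, of the Landau–Kolmogorov inequalities between successive derivatives [15]. It shows that the separation of time scales used in backstepping is necessary for every controller. Our constructions use a weighted peak-gain argument in the spirit of [16]. They also use geometric and tapered pole patterns, which are familiar from rational approximation [17], [18].

## II. Mathematical Preliminaries

Let $r\ge2$ and $\rho=1+\delta>1$. Consider
$$
\dot x_j=\theta_jx_{j+1},\quad 0\le j\le r-1,\qquad x_r:=u,\quad \theta_{r-1}:=1, \tag{1}
$$
with $\theta=(\theta_0,\dots,\theta_{r-2})\in\Theta:=[1,\rho]^{r-1}$ and the constraints
$$
|x_0(t)|\le1,\qquad |u(t)|\le1. \tag{2}
$$
This system has the form $\dot x=f(x)+Y(x)\theta+g(x)u$ studied in [1]. The functions $h=1\pm x_0$ have relative degree $r$ for every $\theta$, but $\theta_0$ already appears in $\dot h$.

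For $0\le\varepsilon<\infty$, let $\mathcal P_\varepsilon$ be the set of signals $\theta:[0,\infty)\to\Theta$ with $\varepsilon$-Lipschitz components. Let $\mathcal P_\infty$ be the set of right-continuous piecewise constant signals with values in $\Theta$.

**Definition 1.** A *policy* for $\mathcal P_\varepsilon$ consists of an initial state and a map from $\theta\in\mathcal P_\varepsilon$ to measurable inputs, such that signals that agree on $[0,T)$ give inputs that agree on $[0,T)$. It is *safe* if (2) holds for all $t\ge0$ and all $\theta\in\mathcal P_\varepsilon$. The *safe speed* is
$$
v_r(\varepsilon):=\sup_{\text{safe policies}}\ \inf_{\theta\in\mathcal P_\varepsilon}\ \sup_{t\ge0}|x_1(t)|.
$$

Every well-posed deterministic controller defines a policy, whatever its memory, and a policy may also measure $\theta(t)$. Note that $|x_1|\le|\dot x_0|\le\rho|x_1|$.

**Definition 2.** A set $\mathcal S\subset\{|x_0|\le1\}$ is a *parameter-independent safe set* if, for each constant $\theta\in\Theta$ and each initial state in $\mathcal S$, some input with $|u|\le1$ keeps the state in $\mathcal S$ for all time.

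The input here may depend on $\theta$. The definition therefore covers any fixed set that an adaptive controller keeps invariant for all $\theta\in\Theta$, as in [1].

**Lemma 1.** *The supremum of $|x_1|$ over all parameter-independent safe sets equals $v_r(\infty)$.*

*Proof.* Start at any point of such a set $\mathcal S$. At time zero and at each jump of $\theta\in\mathcal P_\infty$, select an input that keeps the state in $\mathcal S$ under the current value. This is a safe policy. Conversely, the states reached by a safe policy for $\mathcal P_\infty$ form a parameter-independent safe set, because every signal can be continued by every constant. ∎

Our main result is the following.

**Theorem 1.** *Consider (1)–(2) with $\rho=1+\delta>1$.*

1. *For every $r\ge2$,*
$$
v_r(0)\ge\rho^{-1+1/r},\qquad \tfrac13(8\rho)^{-(r-1)/2}\le v_r(\infty)\le(4/\rho)^{(r-1)/2}.
$$
2. *There are constants $a_-,a_+>0$, depending only on $\rho$, such that for each fixed $\varepsilon\in(0,\infty)$, as $r\to\infty$,*
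$$
\frac{a_-}{2}-o(1)\le\frac{\log(1/v_r(\infty))}{r}\le\frac{a_+}{2}+o(1),
$$
$$
\sqrt{\frac{2\pi a_-}{3}}-o(1)\le\frac{\log(1/v_r(\varepsilon))}{r^{3/4}}\le\sqrt{\frac{2\pi a_+}{3}}+o(1).
$$
3. *The constants can be chosen so that $a_\pm\sim\pi^2/(8\log(1/\delta))$ as $\delta\to0$.*

*All lower bounds on $v_r$ are obtained with controllers that measure only $x$. For $v_r(\infty)$, static linear feedback suffices.*

Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

## III. Limits on Safe Operation

This section proves the upper bounds on $v_r$. Fix $\varepsilon\in(0,\infty]$ and a safe policy. Put $m_r:=1$ and
$$
m_j:=\sup_{\theta\in\mathcal P_\varepsilon}\ \sup_{t\ge0}|x_j(t)|,\qquad 0\le j<r.
$$
These numbers are finite. Indeed, freezing $\theta$ at any time gives $x_0^{(j)}=\theta_0\cdots\theta_{j-1}x_j$ from then on. Taylor's formula at $r$ distinct points then bounds these derivatives in terms of (2).

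**Lemma 2.** *For $1\le k<r$ we have $m_k^2\le4\rho\, m_{k-1}m_{k+1}$. If $\varepsilon=\infty$, then $m_k^2\le(4/\rho)\,m_{k-1}m_{k+1}$.*

*Proof.* Suppose that $|x_k(T)|=v>0$, and hold $\theta$ constant from time $T$. Since $|\dot x_k|\le\theta_km_{k+1}$, the variable $x_{k-1}$ moves by at least $\theta_{k-1}v^2/(2\theta_km_{k+1})$ before $x_k$ can vanish. This distance is at most $2m_{k-1}$. If $\varepsilon=\infty$, we may choose $\theta_{k-1}=\rho$ and $\theta_k=1$. ∎

This braking argument forces a loss only when $\rho>4$. For small uncertainty we must use many derivatives at once. The next lemma bounds the size of a pulse that a long chain can absorb. Define
$$
N(a):=\lceil a^{-1}\log(8/a)\rceil .
$$

**Lemma 3.** *Let $0<a\le1$ and $N=N(a)$. Let $d\ge0$ be integrable and supported in $[0,1]$. Suppose that functions $y_{-N},\dots,y_N$ on $[0,\infty)$ satisfy $|y_n|\le e^{an^2/2}$ and, for $-N\le n<N$,*
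$$
y_n(0)=0,\qquad \dot y_n=y_{n+1}\quad(n\ne-1),\qquad \dot y_{-1}=y_0+d.
$$
*Then $D:=\int d\le Ca^{-4}e^{-\pi^2/(8a)}$.*

*Proof.* Assume $D>0$, and write hats for Laplace transforms. For $\operatorname{Re}s>0$, the function $s^{-n}\hat y_n(s)$ is the same for all $n\le-1$; call it $P$. It is also the same for all $n\ge0$; call it $Q$. Moreover $P-Q=\hat d$.

Set $s=e^w$ with $w=\xi+i\eta$, and let primes denote $d/dw$. We work on the rectangle
$$
|\xi|\le X:=\log(8/a),\qquad |\eta|\le\pi/2-a.
$$
There $|s|\le8/a$ and $\operatorname{Re}s\ge a|s|/2\ge a^2/16$. We also have
$$
|\hat y_n|\le\frac{e^{an^2/2}}{\operatorname{Re}s},\qquad
|\hat y_n'|\le\frac{|s|\,e^{an^2/2}}{(\operatorname{Re}s)^2},\qquad
|\hat d|\le D,\qquad |\hat d'|\le\frac{8D}{a}.
$$
Choose $n=\lfloor\xi/a\rfloor\in[-N,N]$. Then $|s|^{-n}e^{an^2/2}\le2e^{-\xi^2/(2a)}$. Hence, for $\xi<0$,
$$
|P|\le Ca^{-2}e^{-\xi^2/(2a)},\qquad |P'|\le Ca^{-4}e^{-\xi^2/(2a)}, \tag{3}
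$$
and the same bounds hold for $Q$ when $\xi\ge0$. The Wronskian
$$
W:=\hat dP'-P\hat d'=\hat dQ'-Q\hat d'
$$
therefore satisfies $|W|\le CDa^{-4}e^{-\xi^2/(2a)}$ on the whole rectangle.

The holomorphic function $H:=W\exp(w^2/(2a)-\cosh w)$ obeys
$$
|H|\le CDa^{-4}\exp\Big(-\frac{\eta^2}{2a}-\cosh\xi\cos\eta\Big).
$$
On the horizontal sides, $\eta^2/(2a)\ge\pi^2/(8a)-\pi/2$. On the vertical sides,
$$
\cosh X\cos\eta\ge\frac4a\Big(1-\frac{2|\eta|}{\pi}\Big)\ge\frac{\pi^2/4-\eta^2}{2a}.
$$
The maximum principle gives $|H|\le CDa^{-4}e^{-\pi^2/(8a)}$ throughout. Since $X>2$, the same bound, with a new constant, holds for $|W|$ on the real segment $[-2,2]$.

On this segment $\hat d\ge e^{-e^2}D$ and $(P/\hat d)'=W/\hat d^2$. Using $P/\hat d=1+Q/\hat d$ and (3), we obtain
$$
1\le\int_{-2}^2\frac{|W|}{\hat d^2}\,dw+\Big|\frac{Q}{\hat d}\Big|_{w=2}+\Big|\frac{P}{\hat d}\Big|_{w=-2}
\le\frac{C}{D}\Big(a^{-4}e^{-\pi^2/(8a)}+a^{-2}e^{-2/a}\Big).
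$$
The claim follows because $2>\pi^2/8$. ∎

A safe policy remains safe when $\Theta$ is replaced by a smaller box. For the rest of this section we therefore assume that $\zeta:=\log\rho\le1/4$, and we put
$$
\kappa:=\pi^2/8-2\zeta>0 .
$$
Lemmas 2 and 3 yield a comparison principle for the sequence $\log m_j$.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $\varphi_0,\dots,\varphi_r$ be real numbers with $\varphi_0,\varphi_r\ge0$, and let $\Delta_j:=\varphi_{j+1}-2\varphi_j+\varphi_{j-1}$. Suppose that each $k\in\{1,\dots,r-1\}$ satisfies one of two conditions:*

*(A) $\Delta_k=-2$.*

*(B) For some $a\in(0,\frac12]$ we have $N(a)\le k\le r-N(a)$, $\Delta_j\le a$ whenever $|j-k|<N(a)$, and*
$$
\min\{\delta,\varepsilon/\omega\}>C_0a^{-4}e^{-\kappa/a},\qquad\text{where }\ \omega:=e^{(\varphi_{k+1}-\varphi_{k-1})/2}. \tag{4}
$$

*Then $m_j\le e^{\varphi_j}$ for all $j$.*

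*Proof.* Otherwise $m_je^{-\varphi_j}$ has a maximum greater than one at an interior index $k$. Then $m_k>0$ and $m_{k+n}\le m_ke^{\varphi_{k+n}-\varphi_k}$. In case (A), Lemma 2 gives $1\le4\rho e^{-2}$, which is false. In case (B), summing second differences gives
$$
m_{k+n}\le m_k\,\omega^ne^{an^2/2},\qquad |n|\le N(a). \tag{5}
$$

Choose a signal and a time $T$ with $|x_k(T)|\ge m_k/2$. Put $\theta^*=\theta(T)$ and $\tau=1/(8\omega)$. We compare two continuations of this signal. The first is the constant $\theta^*$. The second adds to component $k-1$ a pulse $g$ of one sign, supported in $[T,T+\tau]$, with
$$
\textstyle\int|g|\ge\tau\min\{\delta,\varepsilon\tau\}/4.
$$
A triangular pulse toward the farther endpoint of $[1,\rho]$ achieves this within $\mathcal P_\varepsilon$. If $\varepsilon=\infty$, we use a rectangular pulse.

Let $x$ and $x^g$ be the two trajectories. They agree at time $T$. By (5), $|\dot x^g_k|\le\rho m_{k+1}\le2\omega m_k$. Hence $x^g_k$ keeps its sign on $[T,T+\tau]$ and satisfies $|x^g_k|\ge m_k/4$ there.

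Define $B_n$ for $|n|\le N(a)$ by $B_0=1$ and $B_{n+1}=\theta^*_{k+n}B_n$. Then
$$
B_n\le e^{\zeta|n|}\le e^{\zeta an^2/2+\zeta/(2a)}.
$$
Set
$$
y_n(t):=\pm\frac{e^{-\zeta/(2a)}B_n}{2m_k\omega^n}\,\big(x^g_{k+n}-x_{k+n}\big)(T+t/\omega).
$$
For the appropriate common sign, these functions satisfy the hypotheses of Lemma 3 with $(1+\zeta)a$ in place of $a$, and with
$$
d(t)=\frac{e^{-\zeta/(2a)}B_{-1}}{2m_k}\,\big|g\,x^g_k\big|(T+t/\omega).
$$
Thus $\int d\ge c\,e^{-\zeta/(2a)}\min\{\delta,\varepsilon/\omega\}$. Since $\pi^2/(8(1+\zeta))-\zeta/2\ge\kappa$, Lemma 3 contradicts (4) when $C_0$ is large enough. ∎

Call $a\in(0,\frac12]$ *forced* if $\delta>C_0a^{-4}e^{-\kappa/a}$. For each $\delta>0$, all sufficiently small $a$ are forced.

**Theorem 2.** *Let $a$ be forced and $N=N(a)$. Every safe policy for $\mathcal P_\infty$ satisfies*
$$
m_j\le\exp\Big(6N\min\{j,N\}-\frac a2\,j(r-j)\Big),\qquad 0\le j\le r.
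$$

*Proof.* Take $\varphi_0=\varphi_r=0$, with $\Delta_j=a$ for $N\le j\le r-N$ and $\Delta_j=-2$ otherwise. Lemma 4 applies. Let $E$ be the set of indices at which $\Delta_i=-2$, so that $|E|\le 2N$. Solving the difference equation gives
$$
\varphi_j=-\frac a2\,j(r-j)+(2+a)\sum_{i\in E}\frac{\min\{i,j\}\,(r-\max\{i,j\})}{r}.
$$
Each summand is at most $\min\{j,i,r-i\}\le\min\{j,N\}$. ∎

The bound for $j=1$ is the exponential loss of speed. The bound for $j\approx r/2$ limits ES-aCLFs, for any decay rate and even with unbounded inputs.

**Corollary 1.** *Let $r\ge3$ and let $a$ be forced. Suppose that $V\in C^1(\mathbb R^r)$ satisfies $c_1\|x\|^2\le V(x)\le c_2\|x\|^2$ with $c_1>0$, and that $\inf_{u\in\mathbb R}\dot V(x,u,\theta)<0$ for all $x\ne0$ and $\theta\in\Theta$. Then*
$$
c_2/c_1\ge\exp\big(a\lfloor(r-1)^2/4\rfloor-12N(a)^2\big).
$$

*Proof.* Normalize $c_1=1$. The set $\{V\le1\}$ lies in the unit ball and contains the ball of radius $c_2^{-1/2}$. For each constant $\theta$, a partition of unity gives a smooth feedback with $\dot V<0$ on $\{V=1\}$. Switching among these feedbacks keeps $\{V\le1\}$ invariant for all $\theta\in\mathcal P_\infty$.

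Fix $\theta_{r-2}=1$ and regard $x_{r-1}$ as the input. This gives a safe policy for the chain of length $r-1$. Start it at distance $c_2^{-1/2}$ along the axis $j=\lfloor(r-1)/2\rfloor$ and apply Theorem 2. ∎

Under bounded drift, a stage of the chain that operates at frequency $\omega$ sees an effective uncertainty of only $\min\{\delta,\varepsilon/\omega\}$. Fast stages therefore need less separation than slow ones. Balancing the two groups produces the exponent $3/4$.

**Theorem 3.** *Let $a$ be forced and $0<\varepsilon<\infty$. As $r\to\infty$, uniformly over safe policies for $\mathcal P_\varepsilon$,*
$$
m_1\le\exp\Big(-\Big(\big(\tfrac43a\sqrt{2\kappa}\,\big)^{1/2}-o(1)\Big)r^{3/4}\Big).
$$

*Proof.* Fix $0<b<\sqrt{2\kappa}$ and $\lambda>0$ with $a\lambda^2/2<2b/3$. Put
$$
\ell=\lfloor\lambda r^{3/4}\rfloor,\qquad N'=N\big(b/(2\sqrt r)\big)=O(\sqrt r\log r),\qquad J=\ell+N'.
$$
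Define $\varphi$ by $\varphi_0=0$, $\varphi_{J+1}-\varphi_J=\log\varepsilon$, and
$$
\Delta_j=\begin{cases}a,&N(a)\le j\le\ell,\\ b/(2\sqrt j),&\ell<j\le r-N',\\ -2,&\text{otherwise.}\end{cases}
$$
We check the hypotheses of Lemma 4 for large $r$.

For $N(a)\le k\le J$ we have $\omega\le\varepsilon$, and all $\Delta_j$ are at most $a$. Since $\delta<1$ and $a$ is forced, (B) holds.

For $J<k\le r-N'$, use $a_k=b/(2\sqrt{k-N'})$. Then $N(a_k)\le N'$, and $\Delta_j\le a_k$ for $|j-k|<N'$. Also $\varepsilon/\omega\ge e^{-b\sqrt k}$. The right side of (4) equals $\exp(-(2\kappa/b+o(1))\sqrt k)$, uniformly in $k$, because $N'=o(\ell)$. Since $2\kappa/b>b$, (B) holds again. The remaining indices satisfy (A).

It remains to check that $\varphi_r\ge0$. The slopes satisfy
$$
\varphi_{j+1}-\varphi_j=\begin{cases}-a\max\{\ell-j,0\}+o(r^{3/4}),&j\le J,\\ b\sqrt j+O(r^{3/8}),&J<j\le r-N',\\ O(N'),&j>r-N'.\end{cases}
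$$
Summing them gives $\varphi_r=(2b/3-a\lambda^2/2+o(1))r^{3/2}>0$. Hence $m_1\le e^{\varphi_1}$, where $\varphi_1=-(a\lambda+o(1))r^{3/4}$. Let $\lambda\uparrow\sqrt{4b/(3a)}$ and then $b\uparrow\sqrt{2\kappa}$. ∎

## IV. Robust and Adaptive Controllers

We now construct controllers that match these limits. For $n\ge2$ and gains $0<\alpha_1\le\dots\le\alpha_n$, write
$$
p(s)=\prod_{i=1}^n(s+\alpha_i)=\sum_{j=0}^np_js^j,\qquad \omega_k:=p_{k-1}/p_k,\qquad\omega_0:=\omega_1.
$$
By Newton's inequalities, $\omega_k$ is nondecreasing in $k$. Consider the stable linear system
$$
\dot e_{k-1}=e_k+d_k\quad(1\le k\le n),\qquad e_n:=-\sum_{j<n}p_je_j. \tag{6}
$$
Let $T_{jk}$ be the transfer function from $d_k$ to $e_j$, for $0\le j\le n$. Let $\|T_{jk}\|$ be the $L^1$ norm of its impulse response.

**Lemma 5.** *Let $\pi/2<\beta\le3\pi/4$, $0\le\gamma<1$, and $G\ge1$. Suppose that $\omega_{k+1}\le R\,\omega_k$ for all $k$ and that*
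$$
\Gamma(\sigma):=\frac{p(\sigma)}{|p(\sigma e^{i\beta})|}\le G\max\{1,\sigma\}^\gamma,\qquad\sigma>0.
$$
*Then*
$$
\|T_{jk}\|\le\frac{CGR}{(1-\gamma)|\cos\beta|}\,\max\{1,\omega_j\}^\gamma\,\frac{p_k}{p_j}\,\min\Big\{1,\frac{\omega_k}{\omega_j}\Big\}.
$$

*Proof.* Split $p=p^{<k}+p^{\ge k}$ by degree. Solving (6) gives
$$
T_{jk}=s^{j-k}p^{\ge k}/p\quad(j<k),\qquad T_{jk}=-s^{j-k}p^{<k}/p\quad(j\ge k).
$$
Let $T$ be any strictly proper real rational function with negative real poles. Moving the inversion contour to the rays $\arg s=\pm\beta$ and integrating in time gives
$$
\|T\|\le\frac1{\pi|\cos\beta|}\int_0^\infty|T(\sigma e^{i\beta})|\,\frac{d\sigma}\sigma. \tag{7}
$$

Since the $\omega_k$ are monotone, termwise comparison shows that
$$
\sigma^\nu p^{<k}(\sigma)\le\frac{p_{k-1}}{p_{k-1+\nu}}\,p(\sigma),\qquad
\sigma^{-\nu}p^{\ge k}(\sigma)\le\frac{p_k}{p_{k-\nu}}\,p(\sigma) \tag{8}
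$$
for all integers $\nu\ge0$ for which the indices lie in $[0,n]$. For $j\ge1$ and $j\ne k$, apply (8) with $\nu=|j-k|\pm1$. This gives
$$
|T_{jk}(\sigma e^{i\beta})|\le R\,\Gamma(\sigma)\,\frac{p_k}{p_j}\min\Big\{1,\frac{\omega_k}{\omega_j}\Big\}\min\Big\{\frac\sigma{\omega_j},\frac{\omega_j}\sigma\Big\}.
$$
The claim for these $j$ follows from (7) and
$$
\int_0^\infty\max\{1,\sigma\}^\gamma\min\Big\{\frac\sigma\omega,\frac\omega\sigma\Big\}\frac{d\sigma}\sigma\le\frac{2\max\{1,\omega\}^\gamma}{1-\gamma}.
$$

For $j=k$, use the identity
$$
T_{kk}+\frac{\omega_k}{s+\omega_k}=\frac{p^{\ge k}}p-\frac s{s+\omega_k}.
$$
By (8) with $\nu=1$, this function is at most $C\Gamma(\sigma)\min\{\sigma/\omega_k,\omega_k/\sigma\}$ in modulus on the rays. The added term has norm one, so the claim follows in the same way.

Finally, $T_{0k}=p_k/p+T_{1,k+1}$, where the last term is absent if $k=n$. The first term has a nonnegative impulse response, so its norm is $p_k/p_0$. The second has already been bounded, and $p_{k+1}/p_1\le p_k/p_0$. ∎

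We use geometric gains against arbitrary parameter variation and tapered gains against drift.

**Lemma 6.**

1. *Let $0<a\le\frac12$, $\alpha_i=e^{a(i-n)}$, and $M_j=e^{-aj/2}p_0/p_j$. Then $a\alpha_k/2\le\omega_k\le2\alpha_k/a$ for $1\le k\le n$. There is an absolute constant $c_0\in(0,1]$ such that, for all $j$,*
$$
\delta_a\sum_k\|T_{jk}\|M_k\le\frac{M_j}2,\qquad\text{where }\ \delta_a:=c_0a^2e^{-\pi^2/(8a)}.
$$
2. *Fix $b\in(\pi/2,3\pi/4]$. Let $\alpha_i=\exp\big(b\sqrt{i+\sqrt n}\,\big)$ and $M_j=p_0/p_j$. Then $\log M_n=(2b/3+o(1))n^{3/2}$ and, for large $n$ and all $j$,*
$$
\sum_k\|T_{jk}\|M_{k-1}\le M_j/n^2.
$$

*Proof.* We have $\log\Gamma(e^\xi)=\sum_i\chi(\xi-\log\alpha_i)$, where
$$
\chi(\xi)=\log\frac{1+e^\xi}{|1+e^{\xi+i\beta}|}=-\frac12\log\Big(1-\frac{1-\cos\beta}{1+\cosh\xi}\Big).
$$
The function $\chi$ is even, decreases in $|\xi|$, and satisfies $0\le\chi\le Ce^{-|\xi|}$. Expanding the logarithms on $\xi<0$ gives
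$$
\int_{\mathbb R}\chi=2\sum_{\nu\ge1}\frac{(-1)^{\nu+1}(1-\cos\nu\beta)}{\nu^2}=\frac{\beta^2}2 .
$$
We will use that the sum of a nonnegative unimodal function over points of unit spacing is at most its integral plus its maximum.

For part 1, take $\beta=\pi/2+a$. Then $\log\Gamma\le\beta^2/(2a)+C$, so we may take $\gamma=0$ and $G=Ce^{\pi^2/(8a)}$. The $q$-binomial theorem gives
$$
\omega_k=\alpha_k\,\frac{1-e^{-ak}}{1-e^{-a(n-k+1)}} .
$$
This proves the bounds on $\omega_k$. It also shows that $e^a\le\omega_{k+1}/\omega_k\le4e^a$ for $k\ge1$. Lemma 5 now yields
$$
\|T_{jk}\|M_k\le Ca^{-1}e^{\pi^2/(8a)}e^{-a|j-k|/2}M_j.
$$
Summing over $k$ proves part 1.

For part 2, fix $\beta\in(\pi/2,b)$. Then
$$
\log\Gamma(e^\xi)\le C+\int_0^\infty\chi(\xi-b\sqrt t)\,dt=C+\frac2{b^2}\int_0^\infty y\,\chi(\xi-y)\,dy\le C+\frac{\beta^2}{b^2}\max\{\xi,0\}.
$$
So we may take $G=C$ and $\gamma=\beta^2/b^2<1$.

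Recall that $p_k$ is the sum of all products of $n-k$ distinct gains. Each product in $p_{k-1}$ contains a gain of index at most $k$. Each product in $p_k$ omits a gain of index at least $k$. These two facts give $\alpha_k/n\le\omega_k\le n\alpha_k$. Hence we may take $R=Cn^2$, and $\omega_j\ge e^{bn^{1/4}}/n\ge1$ for large $n$.

Since $M_{k-1}=M_k/\omega_k$, Lemma 5 bounds the sum by $O(n^3\omega_1^{\gamma-1})M_j$. This is at most $M_j/n^2$ for large $n$. The estimate of $M_n$ follows from $M_n=\prod_i\alpha_i$. ∎

The next definition records what we need from a robust design. It allows an error in the last variable, so that the design can also serve as a virtual control.

**Definition 3.** A number $a>0$ is *attainable* if there is $K\ge1$ such that the following holds for every $\ell\ge2$, with $\mu:=e^{-a\ell^2/2}$. There are a linear form $q(x_0,\dots,x_{\ell-1})$ and a point $\bar x\in\mathbb R^\ell$ with $\bar x_1\ge e^{-a\ell}/K$. For all measurable $\theta_j(t)\in[1,\rho]$, every solution of $\dot x_j=\theta_jx_{j+1}$, $j<\ell$, that starts at $\bar x$ satisfies
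$$
|x_0|\le1,\qquad|x_\ell|\le\mu,\qquad|\dot q|\le K\mu
$$
on each interval $[0,T]$ on which $|x_\ell+q|\le\mu/K$.

**Lemma 7.** *The number $a=\log(8\rho)$ is attainable, with $\bar x_1=\frac13e^{a(1/2-\ell)}$. Every $a\in(0,\frac12]$ with $\delta\le\delta_a/2$ is also attainable.*

*Proof.* For the first claim we use a backstepping construction. Put $w_j=e^{a(j+1/2-\ell)}$, $\mu_0=1$, and $\mu_{j+1}=w_j\mu_j$, so that $\mu_\ell=\mu$. Let
$$
z_0=x_0,\qquad z_j=x_j/\mu_j+2z_{j-1},\qquad q=2\mu z_{\ell-1}.
$$
Then $x_\ell+q=\mu z_\ell$ and, with $z_{-1}=0$,
$$
\dot z_j=\theta_jw_j(z_{j+1}-2z_j)+2\dot z_{j-1},\qquad j<\ell.
$$
Suppose that $|z_\ell|\le\frac13$, and let $Z=\max\{\frac13,|z_0|,\dots,|z_{\ell-1}|\}$. Since $w_j=8\rho w_{j-1}$, induction gives $|\dot z_j|\le4\rho w_jZ$.

Where $z_j=Z$ we have $\dot z_j\le-w_jZ+8\rho w_{j-1}Z=0$, and the case $z_j=-Z$ is symmetric. Thus $Z$ is nonincreasing. Start with $z_1=\frac13$ and $z_j=0$ for all other $j<\ell$. Then $Z\equiv\frac13$, and Definition 3 holds with $K=8\rho$.

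For the second claim, use Lemma 6(1) with $n=\ell$. Then $M_0=1$, $M_\ell=\mu$, and $\frac a2e^{-a\ell}\le M_1\le\omega_1$. Put
$$
q=\sum_{j<\ell}p_jx_j,\qquad v=\delta_aM_1/4,\qquad\bar x=(-v/\omega_1,v,0,\dots,0),
$$
so that $q(\bar x)=0$. The variables $e_j=x_j-\bar x_j$ for $j<\ell$, together with $e_\ell=-q$, solve (6) from zero. Here $d_k=(\theta_{k-1}-1)x_k$, with an extra term $v$ for $k=1$ and an extra term $x_\ell+q$ for $k=\ell$.

Suppose that $|x_\ell+q|\le\delta_a\mu/4$. As long as $|e_j|\le\frac34M_j$ for all $j$, we have $|x_j|\le M_j$, and hence $|d_k|\le\delta_aM_k$. Lemma 6 then gives $|e_j|\le\frac12M_j$. By continuity these bounds persist. Finally,
$$
|\dot q|\le\rho\sum_{k=1}^\ell p_{k-1}M_k=\rho\mu\sum_{k=1}^\ell\omega_ke^{a(\ell-k)/2}\le C\mu/a^2.
$$
So $K$ can be chosen independently of $\ell$. ∎

**Remark 1.** Take $\theta_j\equiv1$ and linear class $\mathcal K$ functions with slopes $\alpha_i$. The HOCBF conditions for $h=1\pm x_0$ then read $|u+\sum_{j<r}p_jx_j|\le p_0$. The second design above applies the midpoint of this interval, with geometrically spaced slopes.

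We next describe the estimator, for $\varepsilon<\infty$. It uses the integral regression of [1], [7]. Let $I_i=[(i-1)T_s,iT_s]$ for a sampling period $T_s$. On each $I_i$, the input will be a continuous signal plus a dither that jumps from $T_s$ to $-T_s$ at the midpoint.

Such an input does not vanish almost everywhere on $I_i$. By (1), none of $x_1,\dots,x_{r-1}$ vanishes identically on $I_i$. For each $j\le r-2$, choose by a fixed rule an interval $[t_1,t_2]\subset I_i$ on which $x_{j+1}$ has no zero, and compute
$$
\vartheta_{i,j}=\frac{x_j(t_2)-x_j(t_1)}{\int_{t_1}^{t_2}x_{j+1}\,dt}. \tag{9}
$$
By the mean value theorem, this is a value of $\theta_j$ on $I_i$. On $I_{i+1}$, let $\hat\theta$ move linearly from $\vartheta_{i-1}$ to $\vartheta_i$, with $\vartheta_0:=\vartheta_1$. For $t\ge T_s$ we then have
$$
\hat\theta\in\Theta,\qquad|\dot{\hat\theta}_j|\le2\varepsilon,\qquad|\hat\theta_j-\theta_j|\le3\varepsilon T_s. \tag{10}
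$$

**Theorem 4.** *Let $a$ be attainable. Then static linear feedback gives $v_r(\infty)\ge e^{-ar/2}/K$. For each fixed $\varepsilon\in(0,\infty)$, adaptive state feedback gives*
$$
v_r(\varepsilon)\ge\exp\Big(-\big(\sqrt{2\pi a/3}+o(1)\big)r^{3/4}\Big)\qquad\text{as }r\to\infty.
$$

*Proof.* For the first claim take $\ell=r$ and $u=-q$. Replace $x_j(t)$ by $\Omega^jx_j(\Omega t)$ with $\Omega=e^{ar/2}$. The input bound becomes $\Omega^r\mu=1$, and the initial speed becomes $\Omega\bar x_1$.

For the second claim, we control the first $\ell$ stages robustly and the others adaptively. Fix $b\in(\pi/2,3\pi/4]$ and $\lambda>0$ with $a\lambda^2/2>2b/3$. Put $\ell=\lceil\lambda r^{3/4}\rceil$ and $n=r-\ell$. Take $q,\bar x,\mu$ from Definition 3, and take $p_j,M_j$ from Lemma 6(2). For large $r$,
$$
\mu M_n\le1,\qquad(K^2+2r\varepsilon)/n^2\le\tfrac14. \tag{11}
$$
Fix such an $r$. Start the first $\ell$ states at $\bar x$, with $x_\ell(0)=-q(\bar x)$ and all later states zero.

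On $I_1$ apply only the dither. For $t\ge T_s$, put $B_j=\hat\theta_\ell\cdots\hat\theta_{\ell+j-1}$ with $\hat\theta_{r-1}=1$, and define
$$
e_0=\frac K\mu(x_\ell+q),\qquad e_j=\frac K\mu B_jx_{\ell+j}\quad(1\le j<n),\qquad e_n=-\sum_{j<n}p_je_j.
$$
Apply $u=\mu e_n/(KB_n)$ plus the dither. On each sampling interval the closed loop is linear with bounded coefficients, so its solution is unique and complete.

The variables $e_j$ satisfy (6) with
$$
d_k=\Big(\frac{\theta_{\ell+k-1}}{\hat\theta_{\ell+k-1}}-1\Big)e_k+
\begin{cases}K\dot q/\mu,&k=1,\\ (\dot B_{k-1}/B_{k-1})\,e_{k-1},&k\ge2,\end{cases}
$$
except that $d_n$ also contains the dither multiplied by $KB_n/\mu$.

Let $o_s(1)$ denote terms that tend to zero with $T_s$, uniformly in $t$ and $\theta$, for this fixed $r$. We have $x_\ell+q=o_s(1)$ on $I_1$ and $e(T_s)=o_s(1)$. As long as $|e_j|\le M_j$ for all $j$, Definition 3 applies, because $M_0=1$. Together with (10), it gives
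$$
|d_k|\le(K^2+2r\varepsilon)M_{k-1}+o_s(1).
$$
The free response of the stable system (6) from $e(T_s)$ is $o_s(1)$. Lemma 6(2) and (11) therefore give
$$
|e_j|\le M_j/4+o_s(1)\le M_j/2
$$
for small $T_s$. By continuity this holds for all $t\ge T_s$.

Consequently $|x_0|\le1$ and $|u|\le\mu M_n/2+T_s\le1$. The policy is safe, and its initial speed is at least $e^{-a\ell}/K$. Letting $\lambda\downarrow\sqrt{4b/(3a)}$ and then $b\downarrow\pi/2$ proves the claim. ∎

*Proof of Theorem 1.* For constant parameters, start at the origin and apply the dither on $I_1$. Formula (9) returns $\theta$ exactly. From then on $x_0^{(r)}=Bu$ with known $B=\prod_j\theta_j$. Choose $u$ so that
$$
x_0(t)=y(t)+A(t)\sin(B^{1/r}t).
$$
Here $y$ is the Taylor polynomial of degree $r-1$ that matches the state at $T_s$, multiplied by a fixed cutoff in $t-T_s$. It tends to zero in $C^r$ as $T_s\to0$. The smooth amplitude $A$ vanishes near $T_s$ and rises to a constant $A_\infty<1$.

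If $T_s$ is small and $A$ rises slowly, then (2) holds for all $\theta\in\Theta$. The peak of $|x_1|$ is at least $A_\infty B^{1/r}/\theta_0\ge A_\infty\rho^{-1+1/r}$. Letting $A_\infty\uparrow1$ proves the bound on $v_r(0)$.

For $\varepsilon=\infty$ and $m_1>0$, Lemma 2 shows that all $m_j$ are positive and that $\log m_j+\frac12j(r-j)\log(\rho/4)$ is convex in $j$. This sequence is nonpositive at both ends, so $m_1\le(4/\rho)^{(r-1)/2}$. The lower bound in part 1 is the speed $\Omega\bar x_1$ from the proof of Theorem 4, with $a=\log(8\rho)$.

For part 2, let $a_+$ be any attainable number. Let $a$ be forced, after shrinking $\Theta$ if $\rho>e^{1/4}$, and put $a_-=a\sqrt{8\kappa}/\pi\le a$. Theorems 2, 3, and 4 give the four inequalities.

For part 3, put $L=\log(1/\delta)$. For small $\delta$, direct substitution shows that $\kappa/(L+5\log L)$ is forced. By Lemma 7, $\pi^2/(8(L-3\log L))$ is attainable. Since $\kappa\to\pi^2/8$, both $a_-$ and $a_+$ are asymptotic to $\pi^2/(8L)$. ∎

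## V. Case Studies

### A. Matched and Unmatched Uncertainty

Suppose first that the couplings equal one and that $\dot x_{r-1}=u+\phi(x)^\top\theta$ with $|\phi^\top\theta|\le\frac12$. The orbit of $x_0=\frac12\sin t$ can be followed for every $\theta$ with $|u|\le1$. It is therefore a parameter-independent safe set with speed $\frac12$, for every $r$. Thus high relative degree alone does not cause the loss.

For the unmatched system (1), Theorem 1 gives
$$
\frac{v_r(0)}{v_r(\infty)}\ge2^{-(r-1)}\rho^{(r-1)(r-2)/(2r)}.
$$
This ratio is unbounded in $\rho$ as soon as $r\ge3$. For $\rho=16$ and $r=10$ it exceeds $40$.

### B. Nonlinear Plants

The upper bounds also apply to plants that contain (1). Suppose that functions $x_0,\dots,x_{r-1}$ of the state of a nonlinear plant satisfy $\dot x_j=\theta_jx_{j+1}$ for $j\le r-2$. Suppose that a deterministic causal controller keeps $|x_0|\le1$ and $|\dot x_{r-1}|\le1$ for all $t\ge 0$ and all $\theta\in\mathcal P_\varepsilon$. Then $\theta\mapsto\dot x_{r-1}$ is a safe policy. Hence the bounds of Section III hold for any number of inputs and any remaining internal dynamics.

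## VI. Conclusions

For integrator chains with input and two-sided output constraints, the matching assumption of [1] cannot be removed without cost. Keeping a parameter-independent safe set loses a factor exponential in the relative degree. Adaptation removes this factor for constant parameters and reduces its exponent to order $r^{3/4}$ under bounded drift. No deterministic causal controller does better in order, and the leading constants match as the uncertainty tends to zero.

The sharp constants are asymptotic in $r$, and we have not determined them for fixed $\delta$. The adaptive construction assumes noise-free state measurements and a sampling period that depends on $r$. The additional cost of measurement noise remains open.
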